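# Sharp Independence Bounds for Generalised Entropy Maximisation

Claude

*Autonomous unpublished manuscript*

## Abstract

On a finite domain, a probability function that maximises Shannon entropy under constraints on marginals satisfies every conditional independency displayed by the constraint graph. For other entropies this can fail, and I determine by how much. For any entropy that strictly increases when two probabilities are brought closer together, the conditional mutual information across a separator is at most an explicit constant $R(N)=\log\log N-1+o(1)$, where $N$ counts the assignments to one whole side. A second bound, which does not involve $N$, covers updating from a positive prior that factorises according to the graph. Both bounds are best possible for every Rényi order $0<\alpha<\infty$, $\alpha\ne1$, if the other side may be arbitrarily large. When the sizes of both sides are fixed and the prior is uniform, the worst case for each Rényi order is found up to absolute constants. At $\alpha=1$ this gives back Williamson's theorem. Finally, with a uniform prior, every maximiser is exactly represented by a Bayesian network on the usual clique tree, with one hidden variable per edge. For $n$ variables with boundedly many values, each hidden variable has entropy $O(\log n)$.

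## 1 Introduction

An agent who follows the maximum entropy principle adopts the most equivocal probability function that her knowledge permits. Equivocation is usually measured by Shannon's entropy $H=H_1$. There is a long-standing case, though, for admitting the Rényi entropies

$$H_\alpha(p)=\frac1{1-\alpha}\log\sum_v p(v)^\alpha,\qquad 0<\alpha<\infty,\ \alpha\neq1,$$

and decision theory attaches an entropy of its own to each loss function.¹

Shannon's entropy has a great structural advantage. Join two variables by an edge whenever they occur in the same constraint. Williamson showed that separation in this graph implies conditional independence for the maximiser, which can therefore be represented by a Bayesian network.²

The obstacle to a more general theorem is that exact independence essentially singles out Shannon's entropy.³ For another entropy, separated variables might for all we know share an amount of information proportional to the number $n$ of variables. My aim is to show that they share only about $\log n$, and to find the sharp bounds.

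The argument runs as follows. Whatever the entropy, the variables on one side of a separator cannot change the *ranking* of the assignments to the other side (§3). The conditional distributions are consequently mixtures of points on a short curve, and the length of the curve limits the dependence. This gives optimal bounds for all entropies at once (§4). For Rényi entropies there is a second curve, which shrinks to a point as $\alpha\to1$. It leads to a bound that contains Williamson's theorem, and to a matching converse (§5). In §6 the Bayesian network representation is extended to all entropies.

¹ [Uffink 1995], [Grünwald & Dawid 2004].
² [Williamson 2002], Theorems 4.1 and 5.1.
³ [Shore & Johnson 1980], [Jizba & Korbel 2026].

## 2 Framework and Notation

The domain $V$ consists of $n$ variables, each with at least two and at most $K$ values. Lower-case letters denote assignments to the corresponding sets of variables. For $X\subseteq V$, let $J_X$ be the number of assignments to $X$ and put $\ell_X=\log J_X$. Logarithms are natural, $t_+=\max(t,0)$, and $O(\cdot)$ hides only absolute constants.

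Background knowledge concerns *constraint sets* $C_1,\dots,C_m\subseteq V$. It determines a set $\mathbb C$ of probability functions, and I assume only that membership of $\mathbb C$ depends just on the marginals on the $C_i$. No convexity or smoothness is required. The *constraint graph* $\mathcal G$ joins two variables if some $C_i$ contains both.

A *split* is a partition $(X,Y,Z)$ of $V$ in which $X$ and $Y$ are non-empty and no edge joins them. Each $C_i$ then lies within $X\cup Z$ or within $Y\cup Z$. It suffices to study splits. For if $Z$ separates $X_0$ from $Y_0$, take $X$ to be the variables reachable from $X_0$ avoiding $Z$, and $Y$ to be the rest of $V\setminus Z$. The conditional mutual informations then satisfy $I(X_0;Y_0\mid Z)\le I(X;Y\mid Z)$.

A *prior* is a strictly positive probability function $\mu$ that factorises according to $\mathcal G$, so that $\mu(xy|z)=\mu(x|z)\mu(y|z)$ for each split. A *levelling transfer* moves positive mass from $v$ to $v'$ in such a way that $p(v)/\mu(v)\ge p(v')/\mu(v')$ still holds afterwards. An *entropy* is a real function $\Phi$ of $p$ that every levelling transfer strictly increases. A *maximiser* is a local or global maximum of an entropy on $\mathbb C$.

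For example, $\sum_v\mu(v)\phi(p(v)/\mu(v))$ is an entropy for each strictly concave $\phi:[0,\infty)\to\mathbb R$, so minimum divergence updating is included. For the uniform prior, every strictly Schur-concave function is an entropy, and in particular every $H_\alpha$.

Write $\mathrm{KL}(p\|q)=\sum p\log(p/q)$. Besides the data processing inequality, we shall use these standard facts:

- $\mathrm{KL}(p\|q)\ge\frac12\|p-q\|_1^2$ (Pinsker's inequality), and $\mathrm{KL}(p\|q)\ge\sum(\sqrt p-\sqrt q)^2$.
- $I(X;Y)\le\sum_yp(y)\,\mathrm{KL}(p(\cdot|y)\|\nu)$ for every distribution $\nu$ on $X$.
- A non-negative variable with mean $a$ has entropy at most $1+\log(1+a)$ if it is integer-valued, and differential entropy at most $1+\log a$ if it has a density.

## 3 Maximising Entropy

Two qualitative facts provide the starting point. For two variables and the uniform prior they are familiar from work on tables with fixed margins.⁴

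**Lemma 3.1** Let $p$ be a maximiser and $(X,Y,Z)$ a split. For each $z$, the assignments $x$ can be ordered so that $p(xyz)/\mu(xyz)$ is non-increasing in $x$ for every $y$.

**Proof:** Fix $z$ and put $r(x,y)=p(xyz)/\mu(xyz)$. Suppose that $r(x,y)>r(x',y)$ while $r(x,y')<r(x',y')$. Move a small mass from $xyz$ to $x'yz$, and the same mass from $x'y'z$ to $xy'z$. Both moves are levelling transfers, and together they preserve the marginals on $X\cup Z$ and $Y\cup Z$. This contradicts local maximality. So any two rows of $r$ are comparable entry by entry. ■

**Lemma 3.2** Let $\beta=\alpha-1\ne0$. A table $p(xy)$ maximises $H_\alpha$ among tables with its margins if

$$p(xy)=(a_x+b_y)_+^{1/\beta}\tag{1}$$

for some reals $a_x,b_y$, with every $a_x+b_y>0$ when $\beta<0$. If the margins are positive, the converse holds too.

**Proof:** The task is to minimise the strictly convex function $\sum p^\alpha/(\alpha\beta)$, whose gradient is $p^\beta/\beta$. If Equation 1 holds and $q$ has the same margins, then

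$$\sum(q-p)\,p^\beta/\beta\ \ge\ \sum(q-p)(a_x+b_y)/\beta=0,$$

so $p$ is optimal. Conversely, Equation 1 is the Karush–Kuhn–Tucker condition for these affine constraints. The objective is differentiable at the optimum: for $\beta>0$ it is so everywhere, and for $\beta<0$ the optimum is positive, since a positive feasible table exists and the derivative at zero is $-\infty$. ■

If $p$ is a maximiser of $H_\alpha$ and $(X,Y,Z)$ is a split, each table $p(xy|z)$ can be varied with its margins fixed without leaving $\mathbb C$. By convexity, each such table is the unique maximiser of $H_\alpha$ for its own margins.

⁴ [Joe 1985], [Onn & Vallejo 2006]; for $\alpha=2$ see also [Bertrand 2026] §3.

## 4 From Constraints to Near Independence

We first see how a short curve yields exact independence given one further variable. Dyadic decompositions were used for a similar purpose in [Li & El Gamal 2017].

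**Lemma 4.1** Let $\pi_s$, $s\ge0$, be distributions on $X$ with $\|\pi_s-\pi_{s'}\|_1\le|s-s'|$. Suppose that $S\ge0$ takes finitely many values, and that $X$ has distribution $\pi_S$ given $S$ and $Y$. Then one can adjoin a discrete variable $T$ such that $X\perp\!\!\!\perp Y\mid T$ and $H(T)\le\log(1+\mathbb ES)+5$.

**Proof:** For an interval $\Delta$ put $m_\Delta(x)=\inf_{s\in\Delta}\pi_s(x)$. The total variations over $\Delta$ of the coordinates of $\pi$ sum to at most $|\Delta|$, so $\sum_xm_\Delta(x)\ge1-|\Delta|$.

Given $S=s$ and $Y$, let $\Delta_i$ be the half-open dyadic interval of length $2^{-i}$ containing $s$, for $i\ge0$. Choose $(T,X)=(\Delta_i,x)$ with probability $m_{\Delta_i}(x)-m_{\Delta_{i-1}}(x)$, where $m_{\Delta_{-1}}=0$. These probabilities sum over $i$ to $\pi_s(x)$. Since $\Delta_i$ determines $\Delta_{i-1}$, the distribution of $X$ given $T,S,Y$ depends on $T$ alone.

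The depth $i$ exceeds $j$ with probability at most $2^{-j}$, so its mean is at most 2. Now $T$ is specified by $\lfloor S\rfloor$, the depth $i$, and $i$ bits. Hence $H(T)\le1+\log(1+\mathbb ES)+1+\log3+2\log2$. ■

With $0^0=1$, define

$$R(N)=\log\sum_{i=1}^N\frac{(i-1)^{i-1}}{i^i}=\log\log N-1+o(1).$$

**Theorem 4.2** Let $p$ be a maximiser of any entropy and let $(X,Y,Z)$ be a split. Put $I=I(X;Y\mid Z)$ and $D=\sum_{x,z}p(xz)\log\frac{p(x|z)}{\mu(x|z)}$. Then:

1. $e^I-1-I\le D$.
2. If the prior is uniform, $I\le R(J_X)$.
3. One can adjoin a discrete variable $T$ such that $X\perp\!\!\!\perp Y\mid Z,T$ and $H(T\mid Z)\le\log(1+D)+O(1)$.

**Proof:** By Jensen's inequality it is enough to prove each claim conditional on a fixed $z$, which I suppress.

Divide $(0,1]$ into consecutive intervals of lengths $\mu(x)$, in the order given by Lemma 3.1. Given $x$ and $y$, draw $U$ uniformly from the interval of $x$. The density of $U$ given $y$ is $p(x|y)/\mu(x)$ on that interval. It is a non-increasing step function, and so a mixture of uniform densities on intervals $(0,w]$. We thus have a Markov chain $Y\to W\to U\to X$, in which $W$ takes finitely many values and $U$ is uniform on $(0,W]$.

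(1) Put $a=\mathbb E\log(1/W)$ and $I'=I(W;U)\ge I$. Relative to the uniform distribution on $(0,1]$, the distribution of $U$ given $W$ has divergence $\log(1/W)$, and the distribution of $U$ has divergence $D$. So $a=I'+D$.

Next, $\log(1/U)$ is $\log(1/W)$ plus an independent exponential variable with mean 1 and differential entropy 1. The sum has differential entropy at most $1+\log(1+a)$, so

$$I'\le\log(1+a)=\log(1+I'+D).\tag{2}$$

Thus $e^{I'}-1-I'\le D$, and the left side increases with $I'$.

(2) Number the assignments $1,\dots,N=J_X$ in order, and let $u_j$ be uniform on $\{1,\dots,j\}$. Put $\nu^*(i)=e^{-R(N)}(i-1)^{i-1}/i^i$. By telescoping,

$$\mathrm{KL}(u_j\|\nu^*)=R(N)-\log j+\frac1j\sum_{i\le j}\big(i\log i-(i-1)\log(i-1)\big)=R(N).\tag{3}$$

Each $p(\cdot|y)$ is a mixture of the $u_j$, so by convexity its divergence from $\nu^*$ is at most $R(N)$.

(3) Let $\pi_s$ be the distribution of $X$ when $U$ is uniform on $(0,e^{-s/2}]$. For $s<s'$ we have $\|\pi_s-\pi_{s'}\|_1\le2(1-e^{(s-s')/2})\le s'-s$. Apply Lemma 4.1 with $S=2\log(1/W)$. Equation 2 gives $a\le D+\log(1+a)$, whence $\mathbb ES=2a\le4D+2$. ■

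Equation 2 is the capacity bound for the exponential noise channel, and $R(N)$ is Ryabko's minimax redundancy for sources with ordered probabilities.⁵

As an illustration, take the uniform prior and a single two-valued variable. Given its neighbours in $\mathcal G$, it shares at most $R(2)=\log\frac54$ of information with all the other variables together, whatever the entropy and the constraints.

One might expect that a bound valid for all entropies would be wasteful for any particular one. In fact, each Rényi entropy other than Shannon's exhausts it.

**Theorem 4.3** Fix $\alpha\ne1$ and the uniform prior. Consider maximisers of $H_\alpha$ on two variables $X,Y$, with constraints fixing the two marginals, so that $Z=\emptyset$.

1. For each $I_0>0$ there are such maximisers with $I\to I_0$ and $D\to e^{I_0}-1-I_0$.
2. For each $N\ge2$, the supremum of $I$ over such maximisers with $J_X=N$ is $R(N)$.

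**Proof:** Let $\nu$ be a non-increasing distribution on $\{1,\dots,N\}$. Write it as a mixture $\sum_jw_ju_j$, and put $I(\nu)=\sum_jw_j\mathrm{KL}(u_j\|\nu)$. We first construct maximisers whose marginal on $X$ tends to $\nu$ and for which $I\to I(\nu)$.

Let $\epsilon$ be the sign of $\beta=\alpha-1$. For large $M$ take the columns

$$G_j(x)=\big(M^{j+1/2}-\epsilon M^x\big)_+^{1/\beta},\qquad j=1,\dots,N.$$

Column $j$ is proportional to $(1-\epsilon M^{x-j-1/2})_+^{1/\beta}$, so after normalisation it tends to $u_j$ as $M\to\infty$. Form a table by repeating the columns, choosing the multiplicities so that the share of mass in the copies of column $j$ tends to $w_j$. The normalised table satisfies Equation 1, so it is a maximiser. The two limits follow by continuity.

For (2), $\nu^*$ is decreasing because $t\log t$ is convex, and $I(\nu^*)=R(N)$ by Equation 3.

For (1), put $\theta=e^{-I_0}$ and let $U$ have density $\theta u^{\theta-1}$ on $(0,1]$. Then $\mathbb E\log(1/U)=e^{I_0}$, and the divergence of $U$ from the uniform distribution is $D_0=e^{I_0}-1-I_0$. Let $\nu_N$ be the distribution of $\lceil NU\rceil$, so that $\mathrm{KL}(\nu_N\|u_N)\le D_0$. Redraw $U$ uniformly within its cell of length $1/N$ to obtain $U_N$. Then

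$$I(\nu_N)=\sum_jw_j\log\frac Nj-\mathrm{KL}(\nu_N\|u_N)=\mathbb E\log\frac1{U_N}-1-\mathrm{KL}(\nu_N\|u_N).$$

Fatou's lemma gives $\liminf I(\nu_N)\ge e^{I_0}-1-D_0=I_0$. So there are maximisers with $\liminf I\ge I_0$ and $\limsup D\le D_0$. Theorem 4.2(1) then forces $I\to I_0$ and $D\to D_0$. ■

⁵ [Verdú 1996], [Ryabko 1979]. The representation of a monotone density as a mixture of uniform densities is Khinchin's.

## 5 From Rényi to Shannon Entropy

Theorem 4.3 exhibits a jump at $\alpha=1$, but it allows $Y$ to be arbitrarily large. We now fix the sizes of both sides. From here on the prior is uniform. Put

$$\Lambda=\min\Big\{\ell_X,\ \ell_Y,\ \sqrt{|\alpha-1|\,\ell_X\ell_Y}\Big\}.$$

**Theorem 5.1** There is an absolute constant $c_1$ such that, for every $0<\alpha<\infty$, every maximiser $p$ of $H_\alpha$ and every split,

$$I(X;Y\mid Z)\le\tfrac14\log(1+c_1\Lambda^4).$$

Moreover, one can adjoin a discrete variable $T$ with $X\perp\!\!\!\perp Y\mid Z,T$ and $H(T\mid Z)\le\log(1+\Lambda)+O(1)$.

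At $\alpha=1$ we have $\Lambda=0$, and the first claim is Williamson's theorem.

**Proof:** Condition on $z$ and discard rows and columns of mass zero. If $\alpha=1$, the table is the product of its margins, since $H(X,Y)=H(X)+H(Y)-I(X;Y)$. So suppose $\beta=\alpha-1\ne0$, and put $\kappa=|\beta|\ell_X\ell_Y$.

*Step 1: a short curve.* Rescaling the constants in Equation 1, write $p(xy)=g(a_x+b_y)$ with $g(u)=(\beta u)_+^{1/\beta}$. Where $g$ is positive, $g'=g^{1-\beta}$. For $b$ between the least and greatest $b_y$, put

$$M(b)=\sum_xg(a_x+b),\qquad\pi(x)=g(a_x+b)/M(b).$$

At $b=b_y$ these are $p(y)$ and $p(x|y)$. The curve $\pi$ is continuous, and smooth except at finitely many points. On its support let $\omega(x)=g(a_x+b)^{-\beta}$. Differentiating, with moments taken under $\pi$,

$$(\log M)'=\mathbb E\omega,\qquad\pi'=\pi\,(\omega-\mathbb E\omega),\qquad\beta H(\pi)'=\mathrm{Cov}(\omega,\log\omega).$$

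Change parameter to $\tau=\log(\max_yp(y)/M(b))\ge0$, and put $\tilde\pi=\pi\omega/\mathbb E\omega$. Then $d\pi/d\tau=\pi-\tilde\pi$, and Pinsker's inequality yields

$$\Big\|\frac{d\pi}{d\tau}\Big\|_1^2\le\mathrm{KL}(\tilde\pi\|\pi)+\mathrm{KL}(\pi\|\tilde\pi)=\frac{\mathrm{Cov}(\omega,\log\omega)}{\mathbb E\omega}=-\beta\,\frac{dH(\pi)}{d\tau}.\tag{4}$$

Since $0\le H(\pi)\le\ell_X$, the integral of the left side is at most $|\beta|\ell_X$.

Let $S(y)$ be the length of the curve, in the norm $\|\cdot\|_1$, from $\tau=0$ to the parameter $\tau_y$ of $y$. By Cauchy–Schwarz, $S(y)\le\sqrt{|\beta|\ell_X\tau_y}$. Also $\tau_y\le-\log p(y)$, whose mean is at most $\ell_Y$. So $\mathbb ES\le\sqrt\kappa$.

Parameterise the curve by length, holding it constant beyond its end. Lemma 4.1 gives a $T$ with $H(T)\le\log(1+\sqrt\kappa)+5$. Theorem 4.2(3) gives the alternative bound $\log(1+\ell_X)+O(1)$, since $D\le\ell_X$, and likewise for $Y$. The best of the three proves the second claim. As $I\le H(T)$, it also proves the first claim whenever $\Lambda\ge1/5$.

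*Step 2: small $\Lambda$.* If $\Lambda<1/5$ then $\Lambda^2=\kappa$, because $\ell_X,\ell_Y\ge\log2$. It remains to prove that $I=O(\kappa^2)$. Note that $|\beta|\le|\beta|(\ell_X+\ell_Y)\le2\kappa/\log2\le1/8$.

Put $\lambda(t)=(t^\beta-1)/\beta$, $q(xy)=p(x)p(y)$, $\xi=\lambda(p(x))$ and $\eta=\lambda(p(y))$. Then $\lambda(q)=\xi+\eta+\beta\xi\eta$. Optimality of $p$ gives $\sum(p-q)\lambda(p)\le0$, so

$$\Gamma:=\sum(p-q)\big(\lambda(p)-\lambda(q)\big)\le-\beta\sum(p-q)\,\xi\eta.$$

The variable $s=-\log p(x)$ exceeds $\ell_X+t$ with probability at most $e^{-t}$, and $|\xi|\le se^{|\beta|s}$. Hence $\mathbb E\xi^4=O(\ell_X^4)$, and similarly $\mathbb E\eta^4=O(\ell_Y^4)$. Writing $p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$ and applying Cauchy–Schwarz twice,

$$\Gamma\le2|\beta|\sqrt I\,\big(\mathbb E\xi^4\,\mathbb E\eta^4\big)^{1/4}=O(\kappa\sqrt I).$$

We now compare $\Gamma$ with $I$. If $\beta<0$, then $\lambda'(t)\ge1/t$ on $(0,1]$, so $\Gamma\ge\sum(p-q)\log(p/q)\ge I$.

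If $\beta>0$, put $t=p/q$. Then

$$I=\sum q\,(t\log t-t+1),\qquad\Gamma=\sum q^{1+\beta}(t-1)\lambda(t).$$

We have $(t-1)\lambda(t)\ge t\log t-t+1\ge0$, using $\lambda(t)\ge\log t$ for $t\ge1$ and $\lambda(t)\le t-1$ for $t<1$. So the cells with $q\ge e^{-1/\beta}$ contribute at most $e\Gamma$ to $I$. Since $p\le\sqrt q$, any other cell contributes at most $\sqrt q\log(1/\sqrt q)+q\le2q^{1/4}\le2e^{-1/(4\beta)}$. There are at most $e^{1/(8\beta)}$ cells, so these contribute at most $2e^{-1/(8\beta)}=O(\beta^2)=O(\kappa^2)$ in all.

In both cases $I=O(\kappa\sqrt I+\kappa^2)$, and so $I=O(\kappa^2)$. ■

Only the constant in this bound can be improved, for all orders and all sizes.

**Theorem 5.2** There is an absolute constant $c_0>0$ with the following property. For every $0<\alpha<\infty$ and all $J_X,J_Y\ge2$, there are marginals on two variables $X,Y$ of these sizes for which the maximiser of $H_\alpha$ has

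$$I(X;Y)\ge\tfrac14\log(1+c_0\Lambda^4).$$

**Proof:** Suppose $\beta\ne0$, and keep the notation $\kappa,\lambda$. We shall give one example with $I\ge c\min(1,\kappa)^2$ for an absolute $c>0$, and, when $\Lambda\ge96$, another with $I\ge\log\Lambda-O(1)$. Since $\Lambda^4\le\kappa^2$, the first deals with bounded $\Lambda$ and the second with large $\Lambda$. Unused values receive probability zero.

*First example.* Let $X$ give mass $2/3$ to one value and share the rest equally among $N_X-1$ others, where $2\le N_X\le J_X$. Treat $Y$ likewise. By uniqueness and symmetry the maximiser is constant on four blocks, with masses $\frac49+\delta,\ \frac29-\delta,\ \frac29-\delta,\ \frac19+\delta$. Pinsker's inequality gives $I\ge8\delta^2$.

We may suppose $|\delta|<1/36$. The four cell probabilities are then positive, and Equation 1 gives

$$F(\delta):=\lambda(p_{00})-\lambda(p_{01})-\lambda(p_{10})+\lambda(p_{11})=0.$$

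If $\beta>1$, take $N_X=N_Y=2$. Then $p_{01}=p_{10}<(p_{00}+p_{11})/2$ and $\lambda$ is increasing and convex, so $F(\delta)>0$. Thus $|\delta|<1/36$ is impossible in this case.

If $|\beta|\le1$, reduce $N_X,N_Y$ from $J_X,J_Y$ one unit at a time until $\kappa'=|\beta|\log N_X\log N_Y\le1$. No step halves $\kappa'$, so $\kappa'\ge\min(\kappa,1/2)$. Between $0$ and $\delta$ all cell probabilities are at least $1/(12N_XN_Y)$, and $|\beta|\log(N_XN_Y)=O(1)$. So the $\beta$th powers of all cell and marginal probabilities lie between positive absolute constants.

Now $F'$ is the sum over the blocks of $p_{ij}^\beta$ divided by the block's mass, so $F'=O(1)$. On the other hand, $F(0)=\beta(\xi_0-\xi_1)(\eta_0-\eta_1)$, where $\xi_i,\eta_i$ are the two values of $\xi,\eta$. The two marginal probabilities of $X$ have ratio $2(N_X-1)\ge N_X$, and likewise for $Y$. So $|F(0)|$ is at least a constant multiple of $\kappa'$, and hence so is $|\delta|$.

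*Second example.* Suppose $\ell_X\le\ell_Y$. Let $\epsilon$ be the sign of $\beta$, $k=1/|\beta|$ and $r=\lfloor\Lambda/96\rfloor$. Choose a multiple $a$ of $\log2$ between $\ell_X/(24r)$ and $\ell_X/(12r)$. Then $a\ge4$. Put $\gamma=8/a+4a/k$ and

$$\psi(u)=-\frac1\beta\log\big(1-\epsilon e^{\gamma(u-d)}\big)_+ .$$

Where it is finite, $\psi$ is increasing and convex, with $\psi''=\gamma\psi'\,(1+\epsilon\psi'/(k\gamma))$. Its derivative takes every value in $(0,k\gamma)$, and $k\gamma\ge4a$. So we may choose $d$ with $\psi'(0)=a$.

Wherever $a/2\le\psi'\le2a$ we have $\psi''\ge\gamma a/4\ge2$. Hence $|\psi'(u)-a|\ge2|u|$ for $|u|\le1$, wherever $\psi$ is finite. The concave function $\phi(u)=au-\psi(u)$ therefore has $\phi(\pm1)\le\phi(0)-1$, and so

$$\phi(u)\le\phi(0)-|u|\quad\text{for all integers }u.\tag{5}$$

Arrange the values of $X$ in levels $s=0,\dots,r-1$, with $e^{as}$ values at level $s$. Arrange those of $Y$ in levels $t=0,\dots,r-1$, with $n_t$ values at level $t$. Give each cell the weight

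$$\big(e^{\gamma(t+d)}-\epsilon e^{\gamma s}\big)_+^{1/\beta}=e^{\gamma(t+d)/\beta-\psi(s-t)}.$$

After normalisation this table is a maximiser, by Lemma 3.2. A column at level $t$ has weight

$$M_t=e^{\gamma(t+d)/\beta+at}\sum_se^{\phi(s-t)},$$

and by Equation 5 the last sum lies between $e^{\phi(0)}$ and $3e^{\phi(0)}$. Let $n_t$ be the least power of two with $n_tM_t\ge\max_{t'}M_{t'}$.

There is room for this table. It uses at most $e^{ar}\le J_X$ values of $X$, and at most $6re^{(a+k\gamma)r}$ values of $Y$. The logarithm of the latter number is at most

$$(5a+2)r+\frac{8kr}a\le\frac{\ell_X}2+\frac{192kr^2}{\ell_X}\le\frac{\ell_X}2+\frac{\ell_Y}{48}\le\ell_Y.$$

Regard the levels $s,t$ as random variables. Each value of $t$ has probability at most $2/r$. By Equation 5, $s-t=u$ with probability at most $e^{-|u|}$. So $I(X;Y)\ge H(t)-H(s-t)\ge\log r-O(1)$. ■

The second example does not depend on variables having many values. Fix $\alpha\ne1$ and take $J_X=J_Y$. On each side the sizes of the levels are distinct powers of two; for $Y$ this holds because $|a+\gamma/\beta|\ge3a$. Encode a member of a level of size $2^j$ as $j$ bits followed by blanks, using $O(\ell_X)$ three-valued variables on each side.

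Now constrain only the marginals of consecutive pairs within each side. These forbid a bit after a blank and fix the distribution of the level. That is all the sufficiency proof in Lemma 3.2 uses, since $a_x$ and $b_y$ depend only on the levels. So for fixed $\alpha\neq1$ the dependence reaches $\log n$, up to an additive constant, even when $K=3$ and $\mathcal G$ consists of two disjoint paths.

## 6 From Near Independence to Bayesian Network

So far exact independence has been restored one split at a time. For a Bayesian network it must be restored at all the separators of a clique tree simultaneously.

Triangulate $\mathcal G$, and order the resulting cliques $D_1,\dots,D_l$, where $l\le n$, with the running intersection property. Put $E_j=D_j\cap\bigcup_{i<j}D_i$ and $F_j=D_j\setminus E_j$. For each $j>1$ choose a *parent* $i<j$ with $E_j\subseteq D_i$, and let $ch(j)$ be the set of children of $j$. For Shannon entropy, Williamson's network expresses the factorisation $p(v)=\prod_jp(f_j|e_j)$.

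**Theorem 6.1** Let $p$ be a maximiser of any entropy, for the uniform prior. One can adjoin finite-valued variables $T_2,\dots,T_l$ such that, with $T_1$ constant,

$$p(v\,t_2\dots t_l)=\prod_{j=1}^lp\big(f_j\,t_{ch(j)}\mid e_j\,t_j\big)\tag{6}$$

and $H(T_j)\le2\log(n\ell_V)+O(1)$ for each $j>1$.

The proof rounds ranks geometrically, a device from density estimation and approximate counting.⁶ It then removes the rounding error by making the precision random.

**Proof:** Let $V_j$ be the union of the $F_i$ over $j$ and its descendants. Then $E_j$ separates $V_j$ from the remaining variables.

*Lists.* Working up from the leaves, for each $j>1$ and each $e_j$, list the assignments $v_j$ in decreasing order of $p(e_jv_j)$. Break ties in increasing order of the sum of the positions that the parts of $v_j$ occupy in the children's lists, and then arbitrarily. Suppose we move $v_j$ later in its list, holding all other variables fixed. Then:

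- (a) $p$ does not increase, by Lemma 3.1;
- (b) if the parent of $j$ is $i>1$, then $v_i$ moves later in its list, by (a) and the rule for ties.

*Rounding.* Given $0<\delta\le1$, cut each list into blocks ending at positions $s_1=1$ and $s_{k+1}=s_k+\max(1,\lfloor\delta s_k\rfloor)$, truncating the last block. Since $s_{k+1}\ge(1+\delta/2)s_k$, there are at most $2+3\ell_V/\delta$ blocks.

Take a non-negative non-increasing function on a list, and replace each value by the last value in its block. The sum falls by at most a fraction $\delta$. Indeed, the indicator of the first $i$ positions loses at most $\delta i$, and the function is a non-negative combination of such indicators.

Let $Q_j$ be the map on assignments $v$ that replaces $v_j$ by the last member of its block. Put $p_\delta=p\circ Q_2\circ\dots\circ Q_l$, so that children are rounded before their parents. By (a), $p_\delta\le p$.

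I claim that $p\circ Q_2\circ\dots\circ Q_{j-1}$ is non-increasing along the lists of $j$. Take two assignments differing only on $V_j$, and apply $Q_{j-1},\dots,Q_2$ in turn. Until the parent $i$ of $j$ is reached, the maps concern other branches, and change both assignments in the same way. By (b), after $Q_i$ the assignments differ only on $V_i$, and are equal or in the same order as before. Repeating this up the tree and then using (a) proves the claim.

Each successive rounding therefore loses at most a fraction $\delta$ of the sum, and $\sum_vp_\delta(v)\ge1-n\delta$.

Let $B_j^\delta(v)$ be the index of the block selected by $Q_j$ in evaluating $p_\delta(v)$. When $Q_j$ is applied, $D_j$ has not been altered, and each child's assignment is determined by its separator and its block index. So $B_j^\delta$ is a function of $d_j$ and $B^\delta_{ch(j)}$. Likewise $p_\delta(v)$ is a function of $d_1$ and $B^\delta_{ch(1)}$.

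*Random precision.* Put $\delta_i=2^{-i}/n$, $\bar p_0=0$ and $\bar p_i=\max(p_{\delta_1},\dots,p_{\delta_i})$. For large $i$ all blocks are singletons, and $\bar p_i=p$. So we can adjoin a finite-valued variable $L$ by setting

$$p(v,L=i)=\bar p_i(v)-\bar p_{i-1}(v).$$

Then $L>i$ with probability at most $2^{-i}$. Define $T_j=(L,B_j^{\delta_1},\dots,B_j^{\delta_L})$ for $j>1$.

The joint distribution is a product of one factor for each clique. For $j>1$ the factor is the indicator that $t_j$ is consistent with $d_j$ and $t_{ch(j)}$. For $j=1$ it is the indicator that the children agree about $L$, multiplied by $\bar p_L-\bar p_{L-1}$, which is a function of $d_1$ and $t_{ch(1)}$. The enlarged cliques $D_j\cup\{T_j\}\cup T_{ch(j)}$ have the running intersection property, with separators $E_j\cup\{T_j\}$. Summing out the variables from the last clique to the first gives Equation 6.

Finally, $\mathbb EL\le2$, so

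$$H(T_j)\le H(L)+\sum_{i\ge1}2^{1-i}\log\big(2+3n\ell_V2^i\big)=2\log(n\ell_V)+O(1).\qquad■$$

Expanding each factor of Equation 6 by the chain rule gives a Bayesian network whose marginal on $V$ is exactly $p$. For bounded $K$, each hidden variable has entropy at most $4\log n$ plus a constant. The order $\log n$ is necessary. In the two-path example of §5, one edge of the clique tree divides $X$ from $Y$ with an empty separator, and its hidden variable must have entropy at least $I(X;Y)$.

## 7 Concluding Remarks

Separation in the constraint graph controls dependence under every entropy in the sense of §2. Earlier work on other entropies describes the shape of optimal tables,⁷ or shows that the Rényi maximiser is correlated and computes the correlation in particular models.⁸ I know of no earlier general bound on that dependence beyond the trivial $I\le\min(\ell_X,\ell_Y)$. The two capacity formulae of §4 are classical. The contribution there is that they govern entropy maximisation, and are sharp for each Rényi order other than 1.

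The results also add something for Shannon entropy itself. A global constraint such as $\max_vp(v)\le\tau$ involves every variable, so it makes the constraint graph complete. With the uniform prior, however, levelling transfers preserve it. It can therefore be left out of the graph in Lemma 3.1, and so in Theorems 4.2 and 6.1.

Some questions remain. Theorem 6.1 bounds the entropies of the hidden variables. It does not bound their numbers of values polynomially, and it does not provide an algorithm for finding the maximiser. Can its coefficient of $\log n$ be reduced from 4 to 1, as it can for a single split? And what are the best constants in Theorems 5.1 and 5.2?

⁶ [Birgé 1987], [Gopalan et al. 2011]; on trees, [Abo Khamis et al. 2020].
⁷ [Joe 1985], [Onn & Vallejo 2006], [Bertrand 2026].
⁸ [Uffink 1995], [Jizba & Korbel 2026].

## References

[Abo Khamis et al. 2020] M. Abo Khamis, S. Im, B. Moseley, K. Pruhs & A. Samadian: 'Approximate aggregate queries under additive inequalities', arXiv:2003.10588.

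[Bertrand 2026] P. Bertrand: 'Maximizing Rényi entropy over the transportation polytope: structure and algorithm', arXiv:2601.09347.

[Birgé 1987] L. Birgé: 'On the risk of histograms for estimating decreasing densities', Annals of Statistics 15, pages 1013-1022.

[Gopalan et al. 2011] P. Gopalan, A. Klivans, R. Meka, D. Štefankovič, S. Vempala & E. Vigoda: 'An FPTAS for #Knapsack and related counting problems', in Proceedings of the 52nd IEEE Symposium on Foundations of Computer Science, pages 817-826.

[Grünwald & Dawid 2004] P.D. Grünwald & A.P. Dawid: 'Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory', Annals of Statistics 32, pages 1367-1433.

[Jizba & Korbel 2026] P. Jizba & J. Korbel: 'System independence and non-product models in maximum-entropy inference', arXiv:2612.12117.

[Joe 1985] H. Joe: 'An ordering of dependence for contingency tables', Linear Algebra and its Applications 70, pages 89-103.

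[Li & El Gamal 2017] C.T. Li & A. El Gamal: 'Distributed simulation of continuous random variables', IEEE Transactions on Information Theory 63, pages 6329-6343.

[Onn & Vallejo 2006] S. Onn & E. Vallejo: 'Permutohedra and minimal matrices', Linear Algebra and its Applications 412, pages 471-489.

[Ryabko 1979] B.Ya. Ryabko: 'Encoding a source with unknown but ordered probabilities', Problems of Information Transmission 15(2).

[Shore & Johnson 1980] J.E. Shore & R.W. Johnson: 'Axiomatic derivation of the principle of maximum entropy and the principle of minimum cross-entropy', IEEE Transactions on Information Theory 26, pages 26-37.

[Uffink 1995] J. Uffink: 'Can the maximum entropy principle be explained as a consistency requirement?', Studies in History and Philosophy of Modern Physics 26, pages 223-261.

[Verdú 1996] S. Verdú: 'The exponential distribution in information theory', Problems of Information Transmission 32, pages 86-95.

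[Williamson 2002] J. Williamson: 'Maximising entropy efficiently', Linköping Electronic Articles in Computer and Information Science 7.
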